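# Learning Euclidean Nearest-Neighbor Maps from Names Alone in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a nearest-neighbor map from an oracle that reveals no coordinates and no distances. Let $H\subset\mathbb R^d$ be a hidden set of $n$ rational points of known bit size $L$. On a query $q$, which may lie anywhere in $\mathbb R^d$, the oracle returns only the *name* of a point of $H$ nearest to $q$ in the Euclidean norm. We give a randomized algorithm that learns the Voronoi diagram of $H$ exactly, in time polynomial in $n$, $d$ and $L$. It assumes neither general position nor a lower bound on the volumes of the cells. Known algorithms that learn convex partitions from such queries are exponential in the worst case.

The main obstacle is that a Voronoi diagram need not determine its sites, while the places where one must look for an undiscovered cell depend on them. We overcome it by proving that a Voronoi cell has at most $n$ faces transversal to the directions in which its site can move without changing the diagram.

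The same lemma shows that the diagram of $n$ points affinely spanning $\mathbb R^d$ determines them up to at most $\log_2 n$ real parameters, which is tight. Lastly, the learner must know the norm: if the inner product is hidden too, then $\Omega(2^d)$ queries are needed for $n=2d+1$.

## 1 Introduction

We study *learning nearest-neighbor maps from name queries*. Let $H\subset\mathbb R^d$ be a hidden set of $n$ points, called *sites*, which carry the names $1,\dots,n$ in an arbitrary order. The Voronoi cell of a site $h$ is
$$V_H(h)=\{q\in\mathbb R^d:\ \|q-h\|\le\|q-h'\|\text{ for all }h'\in H\},$$
where $\|\cdot\|$ is the Euclidean norm. Given a rational point $q$, the oracle returns the name of a site whose cell contains $q$, breaking ties arbitrarily. The learner chooses its queries adaptively and must determine every cell.

Prabhu and Woodruff [PW24] and Black and So [BS26] ask how many calls are needed to reconstruct a nearest-neighbor oracle that returns the *coordinates* of the nearest site; see also [HKMR16, BRS26]. Many black boxes return much less. A retrieval system returns a document without its embedding, a vector quantizer returns an index, and a nearest-centroid classifier returns a class. In the language of exact learning [Ang88], name queries are the membership queries for Voronoi partitions.

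Without coordinates, learning the map is no longer equivalent to learning $H$. For instance, the vertices of every axis-parallel box centered at the origin induce the same partition into orthants. The goal is therefore the following.

**Definition 1.1 (Realization).** A *realization* of the diagram of $H$ is a family $\hat H=(\hat h)_{h\in H}$ of distinct points such that $V_{\hat H}(\hat h)=V_H(h)$ for all $h\in H$.

Finitely many discrete answers cannot identify arbitrary real numbers, so exact learning requires a bound on precision. A rational point has *size* at most $L$ if it equals $z/t$ for some $z\in\mathbb Z^d$ and some positive integer $t$ with $\|z\|_\infty,t\le 2^L$. The learner knows $d$ and a bound $L\ge1$ on the size of the sites.

### 1.1 Main Results

**A polynomial-time learner.** Our core result is that names suffice to learn every such diagram efficiently.

**Theorem 1.2 (Learning from names).** There is a randomized algorithm which, for every set $H\subset\mathbb R^d$ of $n$ points of size at most $L$ and every $\delta\in(0,1/2)$, outputs a realization of the diagram of $H$ with probability at least $1-\delta$. It makes
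$$O\big((n+d)\,d^4(d+L)+n^2(n+d)\log(n/\delta)\big)$$
name queries in $\mathbb R^d$ and runs in time $\mathrm{poly}(n,d,L,\log(1/\delta))$. It does not need to know $n$.

At the cost of a factor $n$, the algorithm also works with one-bit queries asking whether two points receive the same name. If $H$ lies on the unit sphere, only the direction of a query matters, so the queries can be taken on the sphere as well.

In the plane, Dickerson, Eppstein and Goodrich [DEG10] approximate a Voronoi diagram from name queries. In higher dimensions, the problem has been studied for general convex partitions. The algorithm of [LCM09] depends on the inverse volume of the smallest cell, and that of [PSTZ19] on the number of vertices of the partition. Both quantities can be exponential for Voronoi diagrams. The algorithms of [GM21] are efficient when the dimension or the number of cells is constant. We know of no earlier algorithm for name queries that is polynomial in $n$, $d$ and $L$.

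It matters that the queries are unrestricted. Even when coordinates are returned, $\exp(\Omega(d))$ queries are needed if sites and queries are confined to the same ball [BS26].

**What names reveal about the sites.** Which point sets share a given diagram is the classical inverse Voronoi problem [AB85, Har92]. A realization is determined by any one of its points, so there are at most $d$ free parameters. Manecke and Sanyal [MS24] study this space in depth for points on a sphere. We bound its dimension in terms of the number of sites.

**Theorem 1.3 (Few free parameters).** Let $H\subset\mathbb R^d$ be any set of $n$ points, and let $k=\dim\operatorname{aff}(H)$. The realizations of its diagram form a convex set of dimension at most $(d-k)+\log_2 n$.

The term $d-k$ accounts for translations orthogonal to $\operatorname{aff}(H)$. The vertices of a $k$-dimensional box attain the bound. Under a mild condition there is essentially no freedom, and the algorithm recovers the coordinates themselves.

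**Corollary 1.4 (Recovering the sites).** In Theorem 1.2, suppose that $d\ge2$, that $H$ affinely spans $\mathbb R^d$, and that no four sites lie on a circle. If $H$ lies on no sphere, a successful run outputs $H$ itself. Otherwise it outputs a dilation of $H$ about the center of that sphere.

**A lower bound when the norm is hidden.** General convex partitions require exponentially many queries [PSTZ19]. The usual device of hiding a cell in a corner shows that this is already so if we only hide the inner product.

**Proposition 1.5 (Hidden inner product).** Let $d\ge2$, and suppose that distances are measured in an unknown norm $\sqrt{u^\top Au}$ with $A$ positive definite. Every randomized algorithm that learns the partition with probability at least $1/2$ makes at least $2^{d-1}-1$ name queries in the worst case. This holds even for $n=2d+1$, with all entries of $A$ and of the sites having $O(\log d)$ bits.

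**Proof overview.** Binary search lets us learn the diagram of the sites $X\subseteq H$ discovered so far. The difficulty is to decide whether another cell exists, since it may be exponentially thin.

If the positions of the sites in $X$ were known, this would be easy. Shooting one random ray from each site meets an undiscovered cell with constant probability (Lemma 3.4). But the rays must start at the *true* sites. For example, let $X=\{(\pm1,\pm\varepsilon,\pm\varepsilon)\}$, and add the site $(\sqrt{1+2\varepsilon^2},0,0)$. Its cell is a cone of angle $O(\varepsilon)$ around the first axis. The cube $\{\pm1\}^3$ has the same diagram as $X$, and rays from its vertices almost never meet this cone as $\varepsilon\to0$.

We therefore test a ray from all possible positions of a site at once. These rays lie in a section of the site's cell, which can be tested by probing its vertices and unbounded edges. A section of a polyhedron can have exponentially many of these. Our main geometric lemma implies that this particular section has at most $2n$.

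### 1.2 Open Questions

- *Optimal query complexity.* We have not optimized the exponents in Theorem 1.2. The hidden set has $O(ndL)$ bits. Do $\tilde O(ndL)$ queries suffice?
- *Inexact oracles.* We use exact answers to queries with polynomially many bits. Is there an approximate version for real sites, or for an oracle that errs near cell boundaries?
- *Other geometries.* What happens in $\ell_p$, or on the hypercube with Boolean queries?
- *Derandomization.* Is there a deterministic polynomial-time learner?

## 2 Realizations of a Voronoi Diagram

In this section we develop the geometry behind the algorithm and prove Theorem 1.3 and Corollary 1.4. Fix a set $X\subset\mathbb R^d$ of $m$ points and write $V(x)=V_X(x)$. Faces of a polyhedron are non-empty and include the polyhedron itself. We write $\operatorname{lin}\Phi$ for the linear subspace parallel to $\operatorname{aff}\Phi$.

Let $G(p)$ be the set of sites nearest to $p$. A pair $\{x,y\}$ is a *wall* if $G(p)=\{x,y\}$ for some $p$. Equivalently, $V(x)$ and $V(y)$ share a facet. We use the following standard facts.

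**Observation 2.1.**

1. Let $p$ lie in the relative interior of a face $\Phi$ of $V(x)$. Then $G(p)$ consists of the sites tied with $x$ on all of $\Phi$, and $(\operatorname{lin}\Phi)^\perp=\operatorname{span}(G(p)-x)$.
2. The points of $G(p)$ are the vertices of the polytope $\operatorname{conv}G(p)$, and every edge of this polytope is a wall.
3. Let $q$ be interior to a cell. For almost every $a$, the segment $[a,q]$ passes from cell to cell only through walls. In particular, the walls form a connected graph on $X$.

Item 1 lists the inequalities that are tight at $p$. Item 2 holds because $G(p)$ lies on a sphere and, for small $u$, the set $G(p+u)$ consists of the maximizers of $\langle u,\cdot\rangle$ on $G(p)$. Item 3 holds because points with three or more nearest sites lie in faces of codimension at least two.

### 2.1 Flexes

Let $\rho_{xy}$ be the reflection in the bisector of $x$ and $y$. Its linear part is $R_{xy}u=u-2\langle u,e\rangle e$, where $e=(y-x)/\|y-x\|$. The next description of realizations is classical [AB85, Har92].

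**Lemma 2.2.** A family $(\hat x)_{x\in X}$ is a realization if and only if, for every wall $\{x,y\}$, we have $\hat y=\rho_{xy}(\hat x)$ and $\hat x$ lies strictly on the same side of the bisector as $x$.

*Proof.* In a realization, the facet shared by $V(x)$ and $V(y)$ spans the bisector of $\hat x$ and $\hat y$, and $\hat x$ is interior to $V(x)$. This gives both conditions.

Conversely, assume the conditions. Let $q$ be interior to $V(x)$, and let $w\neq x$ be a site. Take a segment from the interior of $V(w)$ to $q$ that visits the cells of $w=x_0,\dots,x_j=x$ through walls. The point $q$ lies strictly beyond each of these walls, so $\|q-\hat x_i\|<\|q-\hat x_{i-1}\|$ for each $i$. Hence $\|q-\hat x\|<\|q-\hat w\|$.

It follows that the points $\hat x$ are distinct and that $V(x)\subseteq V_{\hat X}(\hat x)$ for all $x$. Both families of cells tile $\mathbb R^d$, so they are equal. ∎

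A *flex* is a map $f:X\to\mathbb R^d$ with $f(y)=R_{xy}f(x)$ for every wall $\{x,y\}$. The flexes form a vector space $\mathcal F$. The solutions of the equations in Lemma 2.2 are exactly the families $(x+f(x))_{x\in X}$ with $f\in\mathcal F$. The realizations form a non-empty, relatively open, convex subset of these solutions. Define
$$W_x=\{f(x):f\in\mathcal F\}.$$
Since the wall graph is connected, a flex is determined by its value at any one site. Thus $\dim W_x=\dim\mathcal F$.

### 2.2 A Cell Has Few Transversal Faces

Call a face $\Phi$ of $V(x)$ *transversal* if $\operatorname{lin}\Phi+W_x=\mathbb R^d$. A cell may have exponentially many faces, but few of them are transversal.

**Lemma 2.3 (Transversal faces).** Every transversal face of $V(x)$ equals $V(x)\cap V(y)$ for some $y\in X$, possibly $y=x$. In particular, $V(x)$ has at most $m$ transversal faces.

*Proof.* Let $\Phi$ be transversal. Let $G$ be the set of sites tied with $x$ on $\Phi$, and put $N=\operatorname{span}(G-x)$ and $j=\dim N$.

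The edges of $\operatorname{conv}G$ at any one vertex span $N$. We can therefore greedily choose a path
$$x=x_0,\ x_1,\ \dots,\ x_j=y$$
along edges of $\operatorname{conv}G$ whose unit directions $e_1,\dots,e_j$ form a basis of $N$. We claim that $\Phi$ equals the face $\Phi'=V(x)\cap V(y)$, which contains it.

Suppose not. Let $G'\subseteq G$ be the set of sites tied with $x$ on $\Phi'$, so that $x,y\in G'$. Since $\dim\Phi'>\dim\Phi$, the space $N'=\operatorname{span}(G'-x)$ is a proper subspace of $N$. Choose a non-zero $\tau\in N$ orthogonal to $N'$.

Transversality says that $N^\perp+W_x=\mathbb R^d$. So there is a flex $f$ such that the orthogonal projection of $f(x)$ onto $N$ is $\tau$. We compute $f(y)$ in two ways.

First, $f(x)$ is orthogonal to $N'$, so it is fixed by the reflection of every edge of $\operatorname{conv}G'$. These edges are walls, and they connect $x$ to $y$. Hence $f(y)=f(x)$.

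Second, following the chosen path gives
$$0=f(y)-f(x)=-2\sum_{i=1}^j\langle f(x_{i-1}),e_i\rangle\,e_i .$$
The $e_i$ are linearly independent, so every coefficient vanishes. Thus $f$ is constant along the path, and $f(x)$ is orthogonal to $e_1,\dots,e_j$. This forces $\tau=0$, a contradiction. ∎

The last step is the familiar fact that a product of reflections with independent normals fixes only the vectors fixed by every factor (see [Car72]). Lemma 2.3 is tight for the simplex and for the cube.

Call a vector $g$ *generic for $x$* if $g\notin\operatorname{lin}\Phi+W_x$ for every non-transversal face $\Phi$ of $V(x)$. Since $V(x)$ is defined by $m-1$ inequalities, this excludes at most $2^{m-1}$ proper subspaces.

**Lemma 2.4 (Sections are small).** Let $g$ be generic for $x$, and let
$$Q=V(x)\cap(x+W_x+\mathbb Rg).$$
Then $Q$ has at most $m^2$ faces. Modulo its lineality space, it has at most $2m$ vertices and unbounded edges in total. Consequently, $Q=\operatorname{conv}(U)+\operatorname{cone}(R)$ for some sets with $|U|+|R|\le 2m+2d$.

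*Proof.* Each face $F$ of $Q$ equals $\Phi\cap Q$, where $\Phi$ is the smallest face of $V(x)$ containing $F$. Call $F$ *good* if this $\Phi$ is transversal. By Lemma 2.3, there are at most $m$ good faces. Since $x$ is interior to $V(x)$, the face $Q$ is good and $\operatorname{lin}Q=W_x+\mathbb Rg$.

Suppose $F$ is not good, so that $g\notin\operatorname{lin}\Phi+W_x$. Every vector of $\operatorname{lin}F$ has the form $w+\lambda g$ with $w\in W_x$. It also lies in $\operatorname{lin}\Phi$, which forces $\lambda=0$. Thus every face that is not good satisfies $\operatorname{lin}F\subseteq W_x$.

The faces having $F$ as a facet correspond to the extreme rays of the tangent cone of $Q$ at $F$, taken modulo $\operatorname{lin}F$. Their direction spaces therefore span $\operatorname{lin}Q$, which contains $g\notin W_x$. So one of them is good.

We have shown that every face is good or is a facet of a good face. Each face has at most $m-1$ facets, so there are at most $m^2$ faces.

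Now work modulo the lineality space. Charge each vertex and each unbounded edge to itself if it is good, and otherwise to a good face of which it is a facet. A vertex is charged at most once. An edge is charged at most twice, either by two endpoints or by one endpoint and itself. A two-dimensional face is charged at most twice, since it has at most two unbounded edges. This gives the bound $2m$.

Finally, let $U$ represent the vertices. Let $R$ consist of the directions of the unbounded edges, together with a basis of the lineality space and its negative. ∎

### 2.3 Proofs of Theorem 1.3 and Corollary 1.4

*Proof of Theorem 1.3.* Take $X=H$ and fix a site $x$. By Section 2.1, it suffices to bound $\dim W_x$.

Choose $p$ in the interior of $V(x)$ and outside the proper affine subspaces $\operatorname{aff}\Phi+W_x$, where $\Phi$ ranges over the non-transversal faces. Then $p+W_x$ meets only transversal faces. By Lemma 2.3, the polyhedron $V(x)\cap(p+W_x)$ has at most $n$ faces.

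The lineality space of $V(x)$ is $\operatorname{span}(H-x)^\perp$, which has dimension $d-k$. It is contained in $W_x$, because each of its vectors is a constant flex. Modulo this space, our polyhedron is pointed and has dimension $r=\dim W_x-(d-k)$. Each vertex of such a polyhedron lies in at least $2^r$ faces. Hence $2^r\le n$. ∎

*Proof of Corollary 1.4.* We determine the flexes $f$ of $H$ by a standard rigidity argument. On each wall,
$$f(y)-f(x)=t_{xy}(y-x)\quad\text{for some scalar }t_{xy},\qquad\text{and}\qquad f(x)+f(y)\perp y-x.$$

Let $p$ be a vertex of the diagram. The polytope $\operatorname{conv}G(p)$ has dimension $d\ge2$. Its two-dimensional faces are triangles, since no four sites lie on a circle.

Summing the first relation around a triangle shows that its three scalars agree. Any two edges of a polytope are linked by a chain of two-dimensional faces. So $f(x)=t_p(x-p)+c$ on $G(p)$, for some scalar $t_p$ and vector $c$. By the second relation, $c$ is orthogonal to every edge, and thus $c=0$.

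Since $H$ spans $\mathbb R^d$, every face of the diagram contains a vertex. Suppose some cell has two vertices. Then it has a bounded edge $[p,p']$, on which at least two sites are tied. Both satisfy $t_p(x-p)=t_{p'}(x-p')$. This gives $t_p=t_{p'}=0$, and hence $f=0$. In this case $H$ is the only realization.

Otherwise, each cell has exactly one vertex. Cells sharing a wall share that vertex, so there is a single vertex $p$. Then $H$ lies on a sphere centered at $p$, and $f(x)=t_p(x-p)$ on all of $H$. By Lemma 2.2, every realization is a dilation of $H$ about $p$ with a positive factor. ∎

## 3 Learning the Diagram

In this section we prove Theorem 1.2. In Section 3.1 we learn the diagram of the discovered sites, and in Section 3.2 we test whether any site is missing. We identify a site with its name, although the algorithm never knows its position.

For sites $x\ne y$, the function
$$\varphi_{xy}(q)=\|q-x\|^2-\|q-y\|^2$$
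is affine in $q$. After clearing denominators, it has integer coefficients of absolute value at most $4d\cdot2^{4L}$. Call every non-constant affine function with such coefficients a *form*, and call a point *regular* if no form vanishes there. There are no ties at regular points.

We need two routine tools, which are proved in Appendix A. The second finds a facet by binary search, as in [KP98, LCM09].

**Lemma 3.1 (Rounding).** Given a rational point $q$, we can compute in polynomial time a regular point $\operatorname{reg}(q)$ of size at most $B=O(d^2(d+L))$, such that every form that is non-zero at $q$ has the same sign at $\operatorname{reg}(q)$.

**Lemma 3.2 (Finding a wall).** Let $a\in V_H(x)$ and $q\notin V_H(x)$ be regular points of size at most $B$. With $O(d^2B)$ queries and polynomial time, we can find the name of a site $y$ such that $\{x,y\}$ is a wall of $H$ and $\varphi_{xy}(q)>0$. We also obtain the bisector of $x$ and $y$, and a regular point of $V_H(y)$ of size at most $B$.

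### 3.1 The Diagram of the Discovered Sites

The algorithm maintains a set $X\subseteq H$ of discovered sites and a regular *anchor* $a_x\in V_H(x)$ for each of them. It also keeps a list of walls of $H$ between sites of $X$, together with their bisectors. Let $\mathcal S$ be the affine space of solutions $(\hat x)_{x\in X}$ to the linear system
$$\hat y=\rho_{xy}(\hat x)\qquad\text{for every listed wall }\{x,y\}.$$
The true positions are a solution.

Call a pair of sites $x\ne y$ in $X$ *settled* if there is a hyperplane whose reflection maps $\hat x$ to $\hat y$ in every solution. This hyperplane must be the true bisector, and the anchor $a_x$ tells us on which side $x$ lies.

Settled pairs can be found without queries. Some member of an affine basis of $\mathcal S$ has $\hat x\ne\hat y$. Its bisector is the only candidate, and we check this candidate on the rest of the basis. Define
$$P_x=\{q:\ \varphi_{xy}(q)\le0\text{ for every settled pair }\{x,y\}\}\ \supseteq\ V_X(x).$$

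A *counterexample* is a pair $(x,q)$, where $q$ is a regular point of size at most $B$ in the interior of $P_x$ at which the oracle does not answer $x$. To *process* it, we apply Lemma 3.2 to $a_x$ and $q$ and list the resulting wall $\{x,y\}$. If $y$ is new, we add it to $X$ with its anchor.

**Lemma 3.3.** At most $n-1+d$ counterexamples are ever processed. Moreover, whenever the polyhedra $P_x$ have pairwise disjoint interiors:

1. $P_x=V_X(x)$ for all $x\in X$, and every wall of $X$ is settled;
2. the projection of $\mathcal S$ onto the coordinate $\hat x$ is $x+W_x$, where $W_x$ is defined from the true set $X$ as in Section 2.1.

*Proof.* The pair found from a counterexample $(x,q)$ has $\varphi_{xy}(q)>0$, so it was not settled. If $y$ is new, then $|X|$ grows and $\dim\mathcal S$ is unchanged. Otherwise, some solution violates the new equation, and $\dim\mathcal S$ drops. Initially $|X|=1$ and $\dim\mathcal S=d$, which gives the bound.

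For item 1, suppose $P_x\ne V_X(x)$. Then the interior of $P_x$ meets the interior of another cell $V_X(y)\subseteq P_y$, a contradiction. Now let $\{x,y\}$ be a wall of $X$. Its bisector supports a facet of $P_x$, so it is the bisector of a settled pair $\{x,y'\}$. Both $y$ and $y'$ are the mirror image of $x$, so $y=y'$.

For item 2, every listed wall is a wall of $X$, and by item 1 the equation of every wall of $X$ holds on $\mathcal S$. Hence $\mathcal S=\{(x+f(x))_{x\in X}:f\in\mathcal F\}$. ∎

If $P_x$ and $P_y$ have a common interior point $q$, then one query at $\operatorname{reg}(q)$ yields a counterexample for $x$ or for $y$. So the algorithm can always reach a state in which items 1 and 2 hold.

### 3.2 Testing for an Undiscovered Site

Random rays are a standard tool for finding the Voronoi neighbors of a known site, because a ray hits a facet with probability equal to its solid angle [M+18]. We use the fact that a facet subtends the same angle from both of its sites.

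**Lemma 3.4 (Random rays).** Let $|X|=m$ and $h\notin X$. For $x\in X$, let $K_x$ be the set of vectors $g$ such that the ray $\{x+\lambda g:\lambda>0\}$ meets
$$\Psi_x=\{p:\ \|p-h\|=\|p-x\|<\|p-y\|\text{ for all }y\in X\setminus\{x\}\}.$$
Then $K_x$ is an intersection of $m$ open halfspaces through the origin, and the standard Gaussian measure $\gamma$ satisfies $\sum_{x\in X}\gamma(K_x)\ge1/2$. If $g\in K_x$, the ray contains a point of $V_X(x)$ at which $\varphi_{xh}>0$.

*Proof.* Put $u_{xy}=(y-x)/\|y-x\|^2$. The ray from $x$ crosses the bisector of $x$ and $y$ if and only if $\langle g,u_{xy}\rangle>0$, and it does so at $\lambda=1/(2\langle g,u_{xy}\rangle)$. Hence
$$K_x=\{g:\ \langle g,u_{xh}\rangle>0,\ \ \langle g,u_{xh}\rangle>\langle g,u_{xy}\rangle\text{ for all }y\in X\setminus\{x\}\}.$$
The points of the ray just beyond $\Psi_x$ lie in $V_X(x)$ and have $\varphi_{xh}>0$.

Let $K'_x$ be the set of directions of rays from $h$ that meet $\Psi_x$. By the same computation, $g\in K'_x$ exactly when $\langle g,u_{hx}\rangle$ is positive and strictly exceeds all other $\langle g,u_{hy}\rangle$. The vectors $u_{hy}$ are distinct and non-zero. So, up to a null set, the cones $K'_x$ cover a halfspace, and $\sum_x\gamma(K'_x)\ge1/2$.

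The reflection $\rho_{xh}$ fixes $\Psi_x$ and swaps $x$ and $h$. Therefore $\gamma(K_x)=\gamma(K'_x)$. ∎

Assume that the $P_x$ have disjoint interiors, and let $m=|X|$. By Lemma 3.3, the algorithm knows $V_X(x)$ and the affine space $x+W_x$, even though it does not know $x$. It can therefore run the following procedure.

> **Probe$(x)$**
>
> 1. Let $s$ be the least integer with $2^s\ge 8m2^m\sqrt d$. Sample a standard Gaussian vector rounded to the grid $2^{-s}\mathbb Z^d$, up to total variation error $1/(8m)$. Call the result $g$.
> 2. Enumerate the faces of $Q=V_X(x)\cap(x+W_x+\mathbb Rg)$, and compute the sets $U$ and $R$ of Lemma 2.4. Give up if there are more than $m^2$ faces or if $|U|+|R|>2m+2d$.
> 3. Query $\operatorname{reg}((1-\eta)u+\eta a_x)$ for each $u\in U$, and $\operatorname{reg}(a_x+r/\eta)$ for each $r\in R$. If some answer is not $x$, return that counterexample.

Step 2 takes polynomial time. A face is described by its tight inequalities, and its facets are found by making one more inequality tight and solving linear programs.

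In step 3, choose $\eta\in(0,1)$ small enough for two properties to hold. Every form that is positive at $u$ is positive at $(1-\eta)u+\eta a_x$. Every form that strictly increases along $r$ is positive at $a_x+r/\eta$. Such an $\eta$ needs only polynomially many bits, because a positive value or slope of a form is at least the reciprocal of the denominator of $u$ or $r$.

All the queried points are interior to $P_x$. So an answer other than $x$ is indeed a counterexample.

**Lemma 3.5.** If $X\ne H$, then running Probe$(x)$ once for each $x\in X$ returns a counterexample with probability at least $1-e^{-1/4}$.

*Proof.* Fix $h\in H\setminus X$. Suppose that the vector $g$ drawn by Probe$(x)$ lies in $K_x$ and is generic for $x$. By Lemma 2.4, the procedure does not give up.

By Lemma 3.4, the affine function $\varphi_{xh}$ is positive somewhere on $Q=\operatorname{conv}(U)+\operatorname{cone}(R)$. So it is positive at some $u\in U$, or it strictly increases along some $r\in R$. It is then positive at one of the queried points, and the oracle cannot answer $x$ there.

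It remains to account for rounding. The cone $K_x$ and the genericity condition together involve at most $m+2^{m-1}\le2^m$ proper subspaces. Rounding moves a vector by at most $\sqrt d\,2^{-s}$. A Gaussian vector is this close to a given proper subspace with probability at most $\sqrt d\,2^{-s}$.

Including the sampling error, Probe$(x)$ therefore succeeds with probability at least $\gamma(K_x)-1/(4m)$. By Lemma 3.4, these probabilities sum to at least $1/4$. The probes are independent, so they all fail with probability at most $e^{-1/4}$. ∎

### 3.3 Proof of Theorem 1.2

> **Algorithm 1: Learning a Voronoi diagram from names**
>
> **Input:** $d$, $L$, $\delta$, and name query access to $H$.
> **Output:** A realization of the diagram of $H$.
>
> 1. Query $\operatorname{reg}(0)$. Let $X$ consist of the answer, with this point as its anchor.
> 2. While two of the polyhedra $P_x$ have a common interior point $q$, query $\operatorname{reg}(q)$ and process the resulting counterexample.
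> 3. Let $m=|X|$. Repeat $\lceil4\ln(m(m+1)/\delta)\rceil$ times: run Probe$(x)$ for every $x\in X$. As soon as a counterexample is returned, process it and go to step 2.
> 4. Use linear programming to find a member of $\mathcal S$ with $\varphi_{xy}(\hat x)<0$ for all settled pairs, and output it.

*Correctness.* The system in step 4 is feasible, since the true positions satisfy it. By Lemmas 2.2 and 3.3, the output is a realization of the diagram of $X$. So the algorithm errs only if it reaches step 4 with $X\neq H$.

A counterexample $(x,q)$ found in step 3 has $q\in V_X(x)$. Processing it yields a site strictly closer to $q$ than $x$, and this site cannot be in $X$. Thus step 3 is entered at most once for each value of $m$. By Lemma 3.5, the probability of error is at most
$$\sum_{m\ge1}\frac{\delta}{m(m+1)}=\delta .$$

*Queries.* By Lemmas 3.2 and 3.3, step 2 and the processing of counterexamples use $O((n+d)d^2B)=O((n+d)d^4(d+L))$ queries in total. Step 3 is entered at most $n$ times. Each time, it runs $O(n\log(n/\delta))$ probes, each with at most $2n+2d$ queries.

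*Time.* Anchors have size at most $B$, and bisectors are stored as primitive integer forms. Everything else is recomputed from these data and fresh random bits by linear algebra and linear programming. Bit lengths therefore do not accumulate, and every run takes polynomial time. ∎

For the one-bit variant, identify each answer by comparing the query point with the anchors. A regular point that matches no anchor belongs to a new site. Non-regular points are queried only inside Lemma 3.2, where we need to know only whether the answer is $x$.

## 4 Lower Bound for a Hidden Inner Product

In this section we prove Proposition 1.5. For $\sigma\in\{\pm1\}^d$, let
$$Y_\sigma=\{\pm e_1,\dots,\pm e_d\}\cup\Big\{\frac{\sigma}{d-1/2}\Big\},\qquad M_\sigma=(1-\theta)I+\theta\sigma\sigma^\top,\qquad \theta=\frac{(d-1/2)^2-d}{d^2-d}.$$
Here $e_1,\dots,e_d$ is the standard basis. Since $0<\theta<1$, the matrix $M_\sigma$ is positive definite. By the choice of $\theta$, we have $v^\top M_\sigma v=1$ for every $v\in Y_\sigma$.

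Take $A=M_\sigma^{-1}$ and the sites $M_\sigma v$ for $v\in Y_\sigma$. All entries have $O(\log d)$ bits. The squared distance from $q$ to $M_\sigma v$ is
$$q^\top Aq-2\langle q,v\rangle+1,$$
so the oracle names a maximizer of $\langle q,v\rangle$ over $Y_\sigma$. Break ties in a fixed order in which $\sigma/(d-1/2)$ comes last.

The last name is returned only if $\langle q,\sigma\rangle>(d-1/2)\|q\|_\infty$. This holds at $q=\sigma$, and it forces $\sigma$ to be the sign vector of $q$. Hence different vectors $\sigma$ give different partitions. Moreover, the answers do not depend on $\sigma$ until a point with sign vector $\sigma$ is queried.

For uniformly random $\sigma$, an algorithm making $T$ queries therefore succeeds with probability at most $(T+1)/2^d$. ∎

## A Rounding and Binary Search

In this section we prove Lemmas 3.1 and 3.2. Both proofs use the following perturbation. Let $q$ have size at most $b$, let $c\ge1$ be an integer, and put
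$$q'=q+(\varepsilon,\varepsilon^2,\dots,\varepsilon^d),\qquad\varepsilon=2^{-(b+c+2)}.\tag{1}$$
Let $\psi\not\equiv0$ be affine, with integer coefficients of absolute value at most $2^c$. If $\psi(q)\ne0$, then $|\psi(q)|\ge2^{-b}>|\psi(q')-\psi(q)|$, so the sign is preserved. If $\psi(q)=0$, then the first non-zero term of $\psi(q')$, viewed as a polynomial in $\varepsilon$, dominates the rest. In both cases $\psi(q')\ne0$.

*Proof of Lemma 3.1.* Apply (1), with $2^c$ bounding the coefficients of the forms. Then $q'$ is regular and has the required signs.

To reduce its size, we use the following theorem of Frank and Tardos [FT87]. Given $w\in\mathbb Q^k$ and a positive integer $N$, one can find in polynomial time a vector $\bar w\in\mathbb Z^k$ with $\|\bar w\|_\infty\le2^{4k^3}N^{k(k+2)}$, such that $\langle w,z\rangle$ and $\langle\bar w,z\rangle$ have the same sign for every $z\in\mathbb Z^k$ with $\|z\|_1\le N-1$.

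Apply this to $w=(q',1)$, with $k=d+1$ and $N=4d(d+1)2^{4L}+1$. The last coordinate of $\bar w$ is positive. Dividing the other coordinates by it gives a point of size $O(d^2(d+L))$ at which every form has the same sign as at $q'$. ∎

*Proof of Lemma 3.2.* We first make the segment generic. For any two non-proportional forms $\varphi$ and $\psi$, the affine function $\varphi(a)\psi-\psi(a)\varphi$ is not identically zero. After clearing denominators, its coefficients have $O(B)$ bits.

Use (1) to replace $q$ by a point of size $O(dB)$ at which none of these functions vanishes, without changing the sign of any form. Then no point of the segment $[a,q]$ lies on two distinct bisectors.

Put $v=q-a$, and let $p=a+t^*v$ be the point where the segment leaves $V_H(x)$. Since $a$ is interior to this convex cell, the oracle answers $x$ at $a+tv$ for $0\le t<t^*$, and it does not for $t>t^*$. We have $t^*=\varphi(a)/(\varphi(a)-\varphi(q))$ for some form $\varphi$, so $t^*$ is a rational number with $O(dB)$ bits. Bisection followed by continued fractions finds it exactly with $O(dB)$ queries. An arbitrary answer at $t^*$ itself is harmless.

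Exactly one bisector $\Pi$ contains $p$. Since $p$ has size $O(dB)$, all other bisectors miss a ball of known radius $2^{-O(dB)}$ around $p$. Within this ball, the nearest site is $x$ on one side of $\Pi$, and it is a single site $y$ on the other. Thus $\{x,y\}$ is a wall with bisector $\Pi$. The point $q$ lies beyond $\Pi$, so $\varphi_{xy}(q)>0$.

Let $w$ be the gradient of $\varphi_{xy}$, so that $\langle w,v\rangle>0$. For each $j$, the number $t_j=-w_j/\langle w,v\rangle$ is rational with $O(dB)$ bits. Choose $\eta=2^{-O(dB)}$ so that $p+\eta v$ lies in the ball, and so does $p+\eta(e_j+tv)$ for all $t$ in the search range for $t_j$.

At $p+\eta(e_j+tv)$, the oracle answers $x$ if $t<t_j$ and $y$ if $t>t_j$. So $d$ further searches, using $O(d^2B)$ queries in total, find the vector $(t_1,\dots,t_d)$. It is a non-zero multiple of $w$, and together with $p$ it determines $\Pi$.

Finally, $\operatorname{reg}(p+\eta v)$ lies in $V_H(y)$, and querying it returns the name of $y$. ∎
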